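# On the rate at which RLT relaxations approach the convex hull of a two-stage stochastic program with integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Fraticelli based a Benders' method on the convex hull obtained by enforcing binariness on only the recourse variables. They showed that, at binary first-stage points, it suffices to convexify one scenario at a time. We ask how many scenarios must be convexified together at the other first-stage points. Consider the Reformulation-Linearization Technique (RLT) relaxation that multiplies the binary recourse variables of at most $k$ scenarios. Assume that the recourse variables are bounded and that recourse is feasible throughout the first-stage polytope. Let $\Delta$ be the expected range of the optimal recourse cost, and let $r$ be the rank of the stacked technology matrix on the smallest face containing the given first-stage point. When costs depend only on the binary recourse variables, we prove that the worst-case gap to the convex hull bound is exactly $\min\{1,r/k\}\Delta$. For general 0-1 mixed-integer recourse and $k\ge2$, the gap is at most $Cr\Delta(\log k)/k$ for a universal constant $C$, which is best possible up to the logarithm. Neither bound depends on the number of scenarios or on the size of the recourse problems.

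**Key words:** Stochastic programming; Mixed-integer programming; Benders' decomposition; Reformulation-Linearization Technique (RLT); Helly's theorem

## 1. Introduction

Decomposition methods for stochastic programs with integer recourse usually convexify each scenario separately. Sherali and Fraticelli (2002) gave a polyhedral justification for this practice. They considered the convex hull $Z$ of the feasible region when the recourse variables keep their binary restrictions and the first-stage vector $x$ ranges over the unit hypercube. They then compared $Z$ with the intersection $Z'$ of the single-scenario hulls. Although $Z'$ is generally larger, the two sets agree once $x$ is fixed at a vertex of the hypercube.

Other values of $x$ occur when the master program is relaxed, or when some first-stage variables are continuous. At such points $Z'$ can be weak. Applying RLT (Sherali and Adams, 1990, 1994) to the recourse variables of $k$ scenarios at a time gives a chain of relaxations

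$$Z'=R_1\supseteq R_2\supseteq\cdots\supseteq R_S=Z,$$

where $S$ is the number of scenarios. We study how quickly this chain closes the gap.

The first member of the chain has received much attention. It underlies the methods of Carøe and Tind (1997) and Carøe and Schultz (1999). Dey et al. (2018) proved that scenario-specific cuts give a factor of $2-1/S$ for packing problems and a factor of $S$ for covering problems, and Dey et al. (2026) analyzed dual decomposition on random packing instances. The remaining gap can be closed by branching on continuous first-stage variables (Sherali and Zhu, 2006), or by repeatedly generating scaled cuts (van der Laan and Romeijnders, 2024). Cifuentes et al. (2025) obtained level-by-level packing and covering bounds for a hierarchy resembling RLT. Their products involve the shared variables, which are required to be binary.

Bounds from groups of scenarios were developed by Sandıkçı et al. (2013) and Maggioni and Pflug (2016), and are surveyed by Maggioni and Spinelli (2026). These bounds improve with the group size $k$. For sampled groups, however, the error can be of order $k^{-1/2}$ even with linear recourse (see Shapiro et al., 2009). The same order arises from conditioning arguments for RLT relaxations of dense constraint satisfaction problems (Yoshida and Zhou, 2014). We know of no earlier estimate for the chain above that tends to zero uniformly in the number and size of the scenarios.

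We show that its worst-case rate is $1/k$, up to a logarithm in the mixed-integer case. Section 2 states the assumptions of bounded and feasible recourse, and converts an RLT solution into a sampling experiment. Section 3 finds the exact worst-case gap when costs depend only on binary variables (Propositions 2 and 3). Section 4 treats general 0-1 mixed-integer recourse (Proposition 7). Section 5 gives the consequence for Benders' method with continuous first-stage variables, and Section 6 concludes.

## 2. RLT relaxations of the convex hull representation

Let $\Omega\subseteq\mathbb R^n$ be a nonempty polytope. For $s=1,\dots,S$, let $\bar Y_s$ be a polytope of vectors $y^s$. A subvector $u^s$ of $y^s$, having at most $p$ components, is bounded between 0 and 1 on $\bar Y_s$. Define

$$F_s=\{(x,y^s):x\in\Omega,\ A^sx+D^sy^s\ge b^s,\ y^s\in\bar Y_s,\ u^s\text{ binary}\},$$

$$Z=\operatorname{conv}\{(x,y):(x,y^s)\in F_s\text{ for all }s\}.$$

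Sherali and Fraticelli take $\Omega=[0,1]^n$. The recourse cost is $dy=\sum_sd^sy^s$, with the scenario probabilities absorbed in the vectors $d^s$. For a binary vector $a$, put

$$q_{s,a}(x)=\min\{d^sy^s:(x,y^s)\in F_s,\ u^s=a\},\qquad f_s=\min_aq_{s,a},\qquad f=\sum_sf_s .$$

Each $q_{s,a}$ is convex and polyhedral, and may take the value $+\infty$.

We assume throughout that **each $f_s$ is finite on all of $\Omega$**, and we define

$$\Delta_s=\sup_\Omega f_s-\min_\Omega f_s,\qquad \Delta=\sum_s\Delta_s .$$

Artificial variables can be used to meet this assumption, in which case any penalties incurred enter $\Delta$.

For a set $T$ of scenarios and a binary *pattern* $a=(a^s)_{s\in T}$, consider the bound-factor product

$$\Pi_{T,a}=\prod_{s\in T}\ \prod_{j:a^s_j=1}u^s_j\prod_{j:a^s_j=0}(1-u^s_j).$$

For every $T$ with $|T|\le k$ and every $a$, impose $\Pi_{T,a}\ge0$, and multiply the linear constraints of $\Omega$ and of the scenarios in $T$ by $\Pi_{T,a}$. Use $(u^s_j)^2=u^s_j$, and replace each nonlinear monomial by a single variable wherever it occurs. Let $R_k$ be the projection of this system onto $(x,y)$.

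The convex hull theorem of Sherali and Adams (1994) gives $R_1=Z'$ and $R_S=Z$. The ordinary RLT relaxation of level $kp$ in the recourse binaries is contained in $R_k$, so our upper bounds apply to it as well.

For $\bar x\in\Omega$, let

$$V(\bar x)=\min\{dy:(\bar x,y)\in Z\},\qquad V_k(\bar x)=\min\{dy:(\bar x,y)\in R_k\}.$$

The function $V$ is the convex envelope of $f$ on $\Omega$. Thus $V(\bar x)$ is the greatest height at $\bar x$ of any affine underestimator of $f$ on $\Omega$. The value $V_k(\bar x)$ is the height of the Benders' cut generated at $\bar x$ from $R_k$.

Let $A$ be the matrix obtained by stacking the $A^s$, let $\Omega(\bar x)$ be the smallest face of $\Omega$ containing $\bar x$, and put

$$r=r(\bar x)=\dim\{Ax:x\in\Omega(\bar x)\}.$$

For the hypercube, $r$ is at most the number of fractional components of $\bar x$.

### 2.1. LOCAL DISTRIBUTIONS

We first record the usual probabilistic reading of an RLT solution. Terms of zero weight are omitted from all sums.

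**PROPOSITION 1.** *Let $(\bar x,y)\in R_k$. For $|T|\le k$, there are probability distributions $\mu(T,\cdot)$ on patterns and points $x(T,a)\in\Omega(\bar x)$, with $x(\emptyset)=\bar x$, such that*

$$\sum_{a\text{ extends }a'}\mu(T,a)\,\big(1,x(T,a)\big)=\mu(T',a')\,\big(1,x(T',a')\big)\tag{1}$$

*for every pattern $a'$ on $T'\subseteq T$, and*

$$\sum_a\mu(T,a)\,q_{s,a^s}(x(T,a))\le d^sy^s\qquad\text{for }s\in T.\tag{2}$$

*Proof.* Let $\mu(T,a)$, $\xi(T,a)$ and $\eta^s(T,a)$ be the linearized values of $\Pi_{T,a}$, $x\Pi_{T,a}$ and $y^s\Pi_{T,a}$, for $s\in T$. If $\mu=0$, then $\xi$ and $\eta^s$ vanish, because $\Omega$ and $\bar Y_s$ are bounded. Otherwise, $(\xi,\eta^s)/\mu$ is a point of $F_s$ with binary part $a^s$, and we set $x(T,a)=\xi/\mu$.

The products $\Pi_{T,a}$ over the extensions of $a'$ sum to $\Pi_{T',a'}$. This gives (1). It also gives $\sum_a\eta^s(T,a)=y^s$, and hence (2). Finally, $\bar x$ is a convex combination of the points $x(T,a)$ with positive weights, so these points lie in $\Omega(\bar x)$. $\square$

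It follows from (2) that

$$0\le V(\bar x)-V_k(\bar x)\le\Delta.\tag{3}$$

If $r=0$, every $q_{s,a}$ is constant on $\Omega(\bar x)$, and (2) shows that the gap is zero. We may therefore assume $r\ge1$ when proving upper bounds.

### 2.2. A SAMPLING EXPERIMENT

Fix $\bar x$ and $k$. We use $\Delta_s$ only as an upper bound on the range of $f_s$, so by a limiting argument we may suppose that all $\Delta_s>0$. Shift each scenario cost by a constant and rescale, so that $\min f_s=0$ and $\Delta=1$. The numbers $\pi_s=\Delta_s$ then form a probability vector. Write $\varepsilon=V(\bar x)-V_k(\bar x)$.

On $\Omega(\bar x)$, the functions $q_{s,a}$ and $f_s$ depend only on $z=Ax$. We regard them as functions on $K=A\Omega(\bar x)$, identified with a full-dimensional polytope in $\mathbb R^r$. Since $V$ is polyhedral and convex, it has an affine minorant $L$ with $L(\bar x)=V(\bar x)$. The function

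$$\varphi(z)=\min\{-L(x):x\in\Omega(\bar x),\ Ax=z\}$$

is continuous and convex on $K$. Because $L\le V\le f$, we have:

**(A)** $0\le f_s\le\pi_s$ and $f+\varphi\ge0$ on $K$.

Apply Proposition 1 to a solution attaining $V_k(\bar x)$. Draw $s_1,\dots,s_k$ independently from $\pi$, let $T$ be the set of scenarios drawn, and draw $a$ from $\mu(T,\cdot)$. Put

$$\omega_i=(s_i,a^{s_i}),\qquad z^*=Ax(T,a),\qquad h_i=q_{\omega_i}/\pi_{s_i}+\varphi .$$

Let $\mathcal H_i$ denote the history $(\omega_1,\dots,\omega_i)$. This experiment has three properties:

**(B)** The sequence $\omega_1,\dots,\omega_k$ is exchangeable.

**(C)** Given $\mathcal H_{i-1}$, the scenario $s_i$ has distribution $\pi$, and $E[z^*\mid\mathcal H_{i-1},s_i]=E[z^*\mid\mathcal H_{i-1}]$.

**(D)** $E\,h_i(z^*)\le-\varepsilon$ for each $i$.

Property (B) holds by symmetry. For (C), condition on all of $s_1,\dots,s_k$ and let $T'=\{s_1,\dots,s_{i-1}\}$. By (1), the pattern $a'$ on $T'$ has distribution $\mu(T',\cdot)$, and the mean of $z^*$ given $a'$ is $Ax(T',a')$. Neither depends on $s_i,\dots,s_k$. For (D), inequality (2) gives $E[q_{\omega_i}(z^*)/\pi_{s_i}]\le V_k(\bar x)$, while $E\varphi(z^*)\le-E\,L(x(T,a))=-V(\bar x)$.

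## 3. The exact worst-case gap for costs determined by the binary variables

We begin with the case in which $d^sy^s$ depends only on $u^s$, which includes pure 0-1 recourse. The proof applies the leave-one-out argument of random sampling in optimization (Clarkson, 1995; Gärtner and Welzl, 2001; Calafiore and Campi, 2005) to the constraints selected by the RLT solution.

**PROPOSITION 2.** *If $d^sy^s$ depends only on $u^s$ for each $s$, then for all $\bar x\in\Omega$ and $k\ge1$,*

$$V(\bar x)-V_k(\bar x)\le\min\{1,r(\bar x)/k\}\,\Delta.$$

*Proof.* Each $q_{\omega_i}$ equals a nonnegative constant on a polytope $K_i\subseteq K$ and is infinite elsewhere. All the $K_i$ contain $z^*$. Order the points of $K$ lexicographically by $(\varphi(z),z_1,\dots,z_r)$. Let $\hat z$ be the least point of $\bigcap_iK_i$, and let $\hat z^{\,i}$ be the least point of $K\cap\bigcap_{l\ne i}K_l$.

The set $K_0$ of points strictly preceding $\hat z$ is convex, and $K_0\cap K_1\cap\dots\cap K_k=\emptyset$. By Helly's theorem, some subfamily of at most $r+1$ of these sets has empty intersection. This subfamily must include $K_0$, and so it includes at most $r$ of the other sets. If $K_i$ is not among them, then $\hat z^{\,i}=\hat z\in K_i$. Hence, by (B),

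$$\Pr(\hat z^{\,k}\notin K_k)\le r/k.$$

Now $\varphi(\hat z^{\,k})\le\varphi(z^*)$. Moreover, $f_{s_k}(\hat z^{\,k})\le q_{\omega_k}(z^*)$ if $\hat z^{\,k}\in K_k$, and $f_{s_k}(\hat z^{\,k})\le q_{\omega_k}(z^*)+\pi_{s_k}$ in any case. Since $\hat z^{\,k}$ is determined by $\mathcal H_{k-1}$, properties (A), (C) and (D) give

$$0\le E(f+\varphi)(\hat z^{\,k})=E\big[f_{s_k}(\hat z^{\,k})/\pi_{s_k}+\varphi(\hat z^{\,k})\big]\le-\varepsilon+r/k.$$

Together with (3), this proves the result. $\square$

**PROPOSITION 3.** *For all $r,k\ge1$, the supremum of $(V(\bar x)-V_k(\bar x))/\Delta$ over the instances of Proposition 2 with $r(\bar x)=r$ and $\Delta>0$ is $\min\{1,r/k\}$. It is approached with $\Omega=[0,1]^r$ and a single binary recourse variable per scenario.*

*Proof.* Let $\bar x$ be the center of the cube, let $S\ge\max\{r,k\}$, and, for a small $\delta>0$, define the hyperplanes

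$$H_s=\Big\{x:\sum_{j=1}^rs^{j-1}(x_j-\bar x_j)=\delta s^r\Big\}.$$

Scenario $s$ has one binary variable $u_s$, with cost $-u_s/S$. Two big-$M$ inequalities force $x\in H_s$ when $u_s=1$ and are redundant when $u_s=0$. Then $\Delta=1$ and $r(\bar x)=r$. A polynomial of degree $r$ has at most $r$ roots, so no $r+1$ of the hyperplanes meet. Thus $V(\bar x)\ge-r/S$.

Put $\nu=\min\{r,k\}$ and fix $\eta\in(0,1)$. Choose a permutation-invariant distribution on the subsets of size at most $\nu$ of a $k$-set. Require each such subset to have positive probability, and those of size $\nu$ to have total probability $1-\eta$. Let $m_j$ be the probability that the random subset contains $j$ specified elements.

For each scenario set $J$ with $|J|\le\nu$, polynomial interpolation gives a vector $v_J$, independent of $\delta$, such that $\bar x+\delta v_J\in H_s$ for all $s\in J$. Take $v_\emptyset=0$. Assign to the monomials $\prod_{s\in J}u_s$ and $x\prod_{s\in J}u_s$ the values

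$$m_{|J|}\qquad\text{and}\qquad m_{|J|}(\bar x+\delta v_J),$$

and assign zero to both when $|J|>\nu$.

Consider $|T|\le k$ and the pattern whose ones form $I\subseteq T$. If $|I|>\nu$, all the associated products vanish. Otherwise, the bound-factor product has value

$$\mu=\sum_{I\subseteq J\subseteq T}(-1)^{|J\setminus I|}m_{|J|}.$$

By inclusion-exclusion, this is the probability of the pattern under the chosen distribution, so $\mu>0$. The value of the product with $x$, divided by $\mu$, is an affine combination of the points $\bar x+\delta v_J$ with $J\supseteq I$. It therefore lies in $H_s$ for all $s\in I$. Its coefficients do not depend on $\delta$, so it also lies in the cube when $\delta$ is small.

Hence all the RLT constraints hold for small $\delta$, and $V_k(\bar x)\le-m_1\le-(1-\eta)\nu/k$. Letting $\eta\to0$ and $S\to\infty$ completes the proof. $\square$

The sharing of product variables between different groups of scenarios is essential to Proposition 2, as the next example shows.

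**EXAMPLE 1.** Suppose that we merely intersect, in $(x,y)$-space, the convex hulls for all groups of $k$ scenarios. Let $\Omega=[0,1]$ and choose $m$ with $2^{m-1}\ge\binom Sk$. Give each $k$-set $T$ its own pair of complementary vectors in $\{0,1\}^m$, and define the injective map

$$\chi(w)=\tfrac12+\sum_{j=1}^m2^{-j-1}(2w_j-1).$$

Scenario $s$ has binary variables $(u_0,w)$ and cost $-u_0/S$. Its constraints state that if $u_0=1$, then $x=\chi(w)$ and $w$ belongs to the pair of some $T\ni s$. These conditions can be written with big-$M$ inequalities.

Here $r(1/2)=\Delta=1$. Any $x$ permits $u_0=1$ in at most $k$ scenarios, so $V(1/2)\ge-k/S$. Now set $x=1/2$, and set $u_0=1$ and all $w_j=1/2$ in every scenario. On each group $T$, this point is the midpoint of the two solutions given by the pair of $T$. Its cost is $-1$. The intersection of the group hulls thus has a gap of at least $1-k/S$, whereas $R_k$ has a gap of at most $1/k$.

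## 4. The gap for general 0-1 mixed-integer recourse

When continuous recourse variables carry costs, $q_{s,a}$ is no longer constant on its domain, and feasibility of the leave-one-out point does not control its cost. Instead, we subtract from each $h_i$ an affine function whose expected value at $z^*$ is zero by (C). These functions will cancel the fluctuations due to sampling.

We may assume that the $h_i$ are finite and continuous. To see this, discard any $q_{s,a}$ that is identically infinite on $K$, and replace each of the others by

$$\min_{z'\in K}\{q_{s,a}(z')+\kappa\|z-z'\|\}.$$

The resulting functions $f_s^\kappa$ are nonnegative and continuous, and increase to the lower semicontinuous $f_s$ as $\kappa\to\infty$. For any $\eta>0$, compactness gives a $\kappa$ with $\sum_sf_s^\kappa+\varphi+\eta\ge0$. Properties (A)–(D) then hold with $\varphi+\eta$ and $\varepsilon-\eta$ in place of $\varphi$ and $\varepsilon$, and we can let $\eta\to0$ at the end.

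Define $g_s=f_s/\pi_s-f$. By (A),

$$|g_s|\le1,\qquad\sum_s\pi_sg_s=0,\qquad h_i\ge g_{s_i}\qquad\text{on }K.\tag{4}$$

### 4.1. AFFINE CORRECTIONS

Let $\xi$ be a real log-concave random variable with mean zero and standard deviation $\sigma>0$. Then $\Pr(\xi\ge0)\ge1/e$, the density of $\xi$ is at most $1/\sigma$, and

$$\Pr(|\xi|>t\sigma)\le e^{1-t}\qquad(t\ge0)\tag{5}$$

(Lovász and Vempala, 2007, Section 5). We need two consequences:

$$\Pr(\xi\ge\sigma/6)\ge1/6,\qquad E(\xi-b)_+^2\le e\sigma\,E(\xi-b)_+\quad(b\ge0).\tag{6}$$

The first holds because $1/e-1/6>1/6$. For the second, the survival function is log-concave, so $E[\xi-t\mid\xi>t]$ is nonincreasing in $t$. At $t=0$ it is at most $e\sigma/2$. Now integrate $E(\xi-t)_+\le(e\sigma/2)\Pr(\xi>t)$ over $t\ge b$.

Statements (5) and (6) are trivial when $\sigma=0$. We also use the fact that affine images of log-concave random vectors are log-concave.

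The following inequality is the main step. Its constant does not depend on the dimension.

**PROPOSITION 4.** *There is a universal $\lambda\in(0,1]$ with the following property. Let $X$ have a log-concave density on a convex body $K$, and put $Y=(X+EX)/2$. Let $g:K\to[-1,1]$ be continuous, and let $\ell$ be the affine function minimizing $E(g(Y)-\ell(Y))^2$. Then every continuous convex $h\ge g$ on $K$ satisfies*

$$E\exp\big(-\lambda(h(X)-\ell(X))\big)\le1.$$

*Proof.* Translate so that $EX=0$, which is an interior point of $K$. Put $w=h-\ell$, and let $t(z)=\alpha+\tau(z)$, with $\tau$ linear, support $w$ at $0$. Let $\sigma$ be the standard deviation of $\tau(X)$, and define $v\ge0$ by

$$v^2=E\,t(Y)^2=\alpha^2+\sigma^2/4.$$

Since $\ell$ is an orthogonal projection of $g$, we have $|\ell(0)|=|Eg(Y)|\le1$ and $E\ell(Y)^2\le1$. Thus $\alpha\ge-2$, and $\ell(X)$ has standard deviation at most 2.

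We have $w\ge-2-|\ell-\ell(0)|$. By (5), there is therefore a universal $C_1>0$ such that

$$E\big(e^{-\lambda w(X)}-1\big)_+\le C_1\lambda\qquad\text{for }0<\lambda\le1/4.\tag{7}$$

Set $v_0=12+36C_1$.

*Case 1: $v\ge v_0$.* By (6), with probability at least $1/6$,

$$w(X)\ge t(X)\ge\alpha+\sigma/6\ge v/3-4\ge12C_1.$$

If $12C_1\lambda\le1$, then $1-e^{-\lambda w(X)}\ge6C_1\lambda$ on this event. This offsets (7) and proves the assertion.

*Case 2: $v<v_0$.* All constants implied by $O(\cdot)$ below are universal. Define

$$U=t(Y)-g(Y)+\ell(Y),\qquad U^-=\max\{-U,0\},\qquad G=E|U|.$$

The residual $g(Y)-\ell(Y)$ is orthogonal to the affine functions and has $L^2$-norm at most 1. Hence $EU=\alpha$, $E[U\,t(Y)]=v^2$ and $\|U\|_2\le1+v$. Two applications of the Cauchy-Schwarz inequality give

$$v^2\le G^{1/2}\big(E[|U|\,t(Y)^2]\big)^{1/2}\le G^{1/2}(1+v)^{1/2}\|t(Y)\|_4 .$$

By (5), $\|t(Y)\|_4=O(v)$, and so

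$$v^2=O(G).\tag{8}$$

Next, put $\xi=(\ell+t)(0)-(\ell+t)(Y)$ and $b=2+v_0$. The variable $\xi$ is centered and log-concave, with standard deviation at most $1+v_0$, and $|U+\xi|\le b$. Therefore

$$(\xi-b)_+\le U^-\le(\xi-b)_++2b,$$

which implies $(U^-)^2\le4bU^-+(\xi-b)_+^2$. Since $E(\xi-b)_+\le EU^-\le G$, it follows from (6) that

$$E(U^-)^2=O(G).\tag{9}$$

The function $w-t$ is convex and nonnegative, and vanishes at $0$. Also, $(w-t)(Y)\ge-U$ because $h\ge g$. As $X=2Y$, we obtain $(w-t)(X)\ge2(w-t)(Y)\ge2U^-$. Consequently,

$$w(X)\ge W:=t(X)+2U^-,\qquad EW=EU+2EU^-=G.$$

If $W<0$, then $|W|\le|t(X)|$. Taylor's formula thus gives

$$e^{-\lambda W}\le1-\lambda W+\lambda^2\big(W^2+t(X)^2e^{\lambda|t(X)|}\big).$$

For $\lambda\le1/(4v_0)$, we have $\lambda\sigma\le1/2$, and (5) yields $E[t(X)^2e^{\lambda|t(X)|}]=O(v^2)$. By (8) and (9), the expression in parentheses has expectation $O(G)$. Hence

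$$Ee^{-\lambda w(X)}\le1-\lambda G+O(\lambda^2G),$$

which is at most 1 for a sufficiently small universal $\lambda$. $\square$

We iterate this inequality by exponential weighting. The volume comparison used below is familiar from online optimization (Blum and Kalai, 1999; Hazan et al., 2007). Contracted sampling distributions and surrogate losses appear in bandit convex optimization (Bubeck et al., 2017).

For a convex body $Q\subseteq\mathbb R^r$, let $\operatorname{core}(Q)$ be its maximum-volume inscribed ellipsoid, shrunk by a factor of 2 about its center. By John's (1948) theorem, $Q$ lies in the $r$-fold dilation of the unshrunk ellipsoid. Therefore

$$\operatorname{vol}Q\le(2r)^r\operatorname{vol}\operatorname{core}(Q).\tag{10}$$

**PROPOSITION 5.** *Let $H\ge0$ be a fixed continuous convex function on $K$ with $\min H\le1$, and let $Q=\{z\in K:H(z)\le2\}$. On a finite probability space, let $z^*\in K$, scenarios $s_1,\dots,s_N$ and increasing histories $\mathcal H_i$ satisfy (C). Suppose that $\mathcal H_i$ determines $s_i$ and a continuous convex function $\hat h_i\ge g_{s_i}$, and that $\hat h_i\le M$ on $\operatorname{core}(Q)$, where $M\ge1$. Then*

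$$E\Big[H(z^*)+\lambda\sum_{i=1}^N\hat h_i(z^*)\Big]\ge-5-2r\log(4r^2NM).$$

*Proof.* Put $\Phi_0=H$. Given the convex function $\Phi_{i-1}$, take the density on $K$ proportional to $e^{-\Phi_{i-1}}$. Let $\ell_i$ be the affine function that Proposition 4 associates with this density and $g_{s_i}$, and set

$$\Phi_i=\Phi_{i-1}+\lambda(\hat h_i-\ell_i).$$

Proposition 4 gives $\int_Ke^{-\Phi_N}\le\int_Ke^{-H}$ for every outcome.

The least-squares projection defining $\ell_i$ is linear and is determined by $\mathcal H_{i-1}$. Since $\sum_s\pi_sg_s=0$, we have $E\ell_i(z)=0$ for every point $z$ determined by $\mathcal H_{i-1}$. As $\ell_i$ is affine, (C) also gives

$$E\,\ell_i(z^*)=E\,\ell_i\big(E[z^*\mid\mathcal H_{i-1}]\big)=0.\tag{11}$$

Choose $z_0$ with $H(z_0)\le1$. By convexity, $\{H\le t\}\subseteq z_0+(1+t)(Q-z_0)$ for $t\ge0$. Writing $Q^\circ=\operatorname{core}(Q)$ and using (10), we get

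$$\int_Ke^{-H}=\int_0^\infty e^{-t}\operatorname{vol}\{H\le t\}\,dt\le e\,r!\operatorname{vol}Q\le e\,(2r^2)^r\operatorname{vol}Q^\circ .$$

Let $\bar\Phi$ be the average of $\Phi_N$ over $Q^\circ$, and let $\delta=1/(2NM)$. Restricting the integral to $(1-\delta)z^*+\delta Q^\circ$, and using convexity and Jensen's inequality, we get

$$\int_Ke^{-\Phi_N}\ge\delta^r\operatorname{vol}Q^\circ\,\exp\big(-(1-\delta)\Phi_N(z^*)-\delta\bar\Phi\big).$$

It follows that

$$(1-\delta)\Phi_N(z^*)+\delta\bar\Phi\ge-1-r\log(4r^2NM).$$

Now $E\bar\Phi\le2+\lambda NM\le3NM$ and $\delta\le1/2$. Taking expectations and applying (11) proves the assertion. $\square$

### 4.2. CONSTRUCTION OF A STABLE STARTING REGION

Proposition 5 needs a bound $M$, whereas the $h_i$ can be arbitrarily large. We will use half of the sample to find a region on whose core most of the remaining functions are bounded by a polynomial in $k$.

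The maximum-volume ellipsoid of an intersection can depend on $r(r+3)/2$ of the sets (see Damásdi et al., 2021). The next result shows that only $O(r)$ sets can move it appreciably when deleted individually. Like the quantitative Helly theorem of Naszódi (2016), it is based on John's contact points.

**PROPOSITION 6.** *Let $K_1,\dots,K_N\subseteq\mathbb R^r$, with $N\ge2$, be compact convex sets whose intersection $Q$ has nonempty interior. Put $Q_i=\bigcap_{l\ne i}K_l$. Then $\operatorname{core}(Q_i)\subseteq K_i$ for all but at most $40r$ indices $i$.*

*Proof.* After an affine transformation, the maximum-volume ellipsoid of $Q$ is the unit ball. John's theorem provides unit vectors $v_j$ on the boundary of $Q$ and weights $\gamma_j>0$ such that

$$\sum_j\gamma_jv_j=0,\qquad\sum_j\gamma_jv_jv_j^{\mathsf T}=I,\qquad\sum_j\gamma_j=r.\tag{12}$$

Assign each $v_j$ to one set $K_l$ having $v_j$ on its boundary. That set contains the unit ball, so it lies in $\{z:v_j^{\mathsf T}z\le1\}$. At most $40r$ sets receive a total weight exceeding $1/40$. Fix an index $i$ whose total weight is $w\le1/40$.

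Write the maximum-volume ellipsoid of $Q_i$ as $\{c+(I+B)v:\|v\|\le1\}$, with $I+B$ symmetric and positive definite. Then $\det(I+B)\ge1$. We claim that

$$\|c\|+\|B\|_F\le1/2,\tag{13}$$

where $\|\cdot\|_F$ is the Frobenius norm.

If (13) fails, scale $(c,B)$ down until equality holds. The new ellipsoid remains in $Q_i$, because $Q_i$ is convex and contains the unit ball. It still has $\det(I+B)\ge1$, by concavity of $\log\det$.

Put $\sigma_j=v_j^{\mathsf T}c+v_j^{\mathsf T}Bv_j$. Then $\sigma_j\le1/2$ for all $j$. If $v_j$ is not assigned to $K_i$, then $\sigma_j\le0$, since $c+(I+B)v_j\in Q_i$. Hence $\sum_j\gamma_j(\sigma_j)_+\le w/2$. Applying $\log(1+\beta)\le\beta-\beta^2/4$, valid for $|\beta|\le1/2$, to the eigenvalues of $B$, we find

$$\|B\|_F^2/4\le\operatorname{tr}B=\sum_j\gamma_j\sigma_j\le w/2.$$

Thus $\|B\|_F\le\sqrt{2w}$ and $\sum_j\gamma_j|\sigma_j|\le w$. By (12),

$$c=\sum_j\gamma_j\sigma_jv_j-\sum_j\gamma_j(v_j^{\mathsf T}Bv_j)v_j .$$

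By (12) and the Cauchy-Schwarz inequality, the last sum has norm at most $\big(\sum_j\gamma_j(v_j^{\mathsf T}Bv_j)^2\big)^{1/2}\le\|B\|_F$. Therefore

$$1/2=\|c\|+\|B\|_F\le w+2\sqrt{2w}<1/2,$$

a contradiction. This proves (13). Every point of $\operatorname{core}(Q_i)$ now has norm at most $\|c\|+(1+\|B\|_F)/2\le1$, and so lies in $Q\subseteq K_i$. $\square$

### 4.3. DERIVATION OF THE BOUND

**PROPOSITION 7.** *There is a universal constant $C$ such that, under the assumptions of Section 2, for all $\bar x\in\Omega$ and $k\ge2$,*

$$V(\bar x)-V_k(\bar x)\le C\,r(\bar x)\,\Delta\,\frac{\log k}{k}.$$

*Proof.* By (3), we may assume that $1\le r\le k$ and $\varepsilon>0$. By (4) and (D),

$$h_i+1\ge0,\qquad E[h_i(z^*)+1]\le1.\tag{14}$$

Put $j=\lfloor k/2\rfloor$ and $N=k-j$, and define

$$K_i=\{z\in K:h_i(z)+1\le2k^2\},\qquad H=k^{-2}\max_{i\le j}(h_i+1).$$

Then $Q=\{H\le2\}$ equals $K_1\cap\dots\cap K_j$. Let $\mathcal G$ be the event that $\min H\le1$. It is determined by $\mathcal H_j$. By (14), $EH(z^*)\le1/k$, and so $\Pr(\mathcal G^c)\le1/k$.

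Call an index $i>j$ *bad* if $\mathcal G$ occurs and $\operatorname{core}(Q)\not\subseteq K_i$. Consider the $j+1$ sets $K_1,\dots,K_j,K_i$. Their intersection has nonempty interior whenever their defining inequalities are all strict at $z^*$. By (14), this fails with probability at most $(j+1)/(2k^2)\le1/k$. The sets are exchangeable by (B), so Proposition 6 gives

$$\Pr(i\text{ is bad})\le\frac{40r}{j+1}+\frac1k\le\frac{81r}{k}.$$

For $i>j$, let $\hat h_i$ be the constant function 1 if $i$ is bad, and let $\hat h_i=h_i$ otherwise. Then $\hat h_i$ is convex and $\hat h_i\ge g_{s_i}$. On $\mathcal G$, it is at most $2k^2$ on $\operatorname{core}(Q)$. Since $h_i\ge-1$,

$$E[\mathbf 1_{\mathcal G}\,\hat h_i(z^*)]\le Eh_i(z^*)+\Pr(\mathcal G^c)+2\Pr(i\text{ is bad})\le-\varepsilon+\frac{163r}{k}.$$

Condition on any history $\mathcal H_j$ in $\mathcal G$, and apply Proposition 5 to the remaining $N$ indices with $M=2k^2$. Multiply by the probability of the history and sum. As the lower bound in Proposition 5 is negative, we obtain

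$$-5-2r\log(8r^2k^3)\le1+\lambda N\Big(-\varepsilon+\frac{163r}{k}\Big).$$

Since $N\ge k/2$, this yields

$$\varepsilon\le\frac{163r}{k}+\frac{12+4r\log(8r^2k^3)}{\lambda k}.$$

The result follows because $r\le k$. $\square$

**REMARK 1.** Under a further assumption, a similar bound holds for lift-and-project cuts, which Sherali and Fraticelli use to solve their subproblems. Suppose that $q_{s,a}-\min f_s\le M\Delta_s$ on $\Omega$ for all $s$ and $a$, with $M\ge1$. Let $P_0$ be the linear programming relaxation, and define

$$P_{i+1}=\bigcap_s\operatorname{conv}\{(x,y)\in P_i:u^s\text{ binary}\}.$$

By sequential convexification (Balas et al., 1993), $kp$ rounds of the lift-and-project closure on the recourse binaries give a subset of $P_k$.

Start at an optimal point of $P_k$ with $x=\bar x$, and let $\varepsilon$ be its normalized gap. At step $i$, draw $s_i$ from $\pi$. Write the current point as a convex combination of points of $P_{k-i}$ with $u^{s_i}$ binary, and draw one of them according to its weight. Variables that are already binary keep their values. Let $\mathcal H_i$ record the first $i$ steps, and let $z^*$ be the value of $Ax$ at the final point.

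For every scenario sequence, the successive points form a martingale. Hence (C) and (D) hold, although (B) need not. If $\varepsilon>0$, then $H=\varphi+1$ is nonnegative with $EH(z^*)\le1$, and $h_i\le M+1$ on $\{H\le2\}$. Proposition 5 now bounds the gap of $P_k$ by

$$\frac{6+2r\log\big(4r^2k(M+1)\big)}{\lambda k}\,\Delta .$$

## 5. Benders' partitioning with continuous first-stage variables

Let $J$ index the binary first-stage variables, with $0\le x_j\le1$ on $\Omega$ for $j\in J$. Assume that the problem

$$v=\min\{cx+dy:(x,y^s)\in F_s\text{ for all }s,\ x_j\text{ binary for }j\in J\}$$

is feasible, and consider its relaxation

$$v_k=\min\{cx+dy:(x,y)\in R_k,\ x_j\text{ binary for }j\in J\}.$$

For fixed $x$, the latter problem is a linear program, so the ordinary Benders' algorithm solves it finitely.

**PROPOSITION 8.** *Let $\rho$ be the rank of the columns of $A$ that correspond to continuous first-stage variables. Under the assumptions of Section 2,*

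$$0\le v-v_k\le C\rho\Delta(\log k)/k\qquad\text{for }k\ge2.$$

*If the recourse costs depend only on the binary recourse variables, then $v-v_k\le\rho\Delta/k$ for all $k\ge1$.*

*Proof.* Let $\bar x$ be optimal for the relaxation, so that $v_k=c\bar x+V_k(\bar x)$. The components indexed by $J$ are constant on $\Omega(\bar x)$, and hence $r(\bar x)\le\rho$.

A point of $Z$ attaining $V(\bar x)$ is a convex combination of points that satisfy all the scenario constraints and have $x\in\Omega(\bar x)$. These points are feasible for the original problem, so $v\le c\bar x+V(\bar x)$. Propositions 2 and 7 complete the proof. $\square$

When $\rho=0$, the same argument gives $v=v_1$. This is the equality of optimal values in Proposition 2 of Sherali and Fraticelli (2002).

## 6. Summary and conclusions

For bounded recourse problems that are feasible throughout the first-stage polytope, we have estimated how well RLT on $k$ scenarios at a time approximates the full convex hull bound. If costs depend only on the binary recourse variables, the worst-case gap is exactly $\min\{1,r/k\}\Delta$. For general 0-1 mixed-integer recourse and $k\ge2$, it lies between this quantity and $Cr\Delta(\log k)/k$. The number of scenarios that must be convexified together is therefore bounded in terms of $r$ and the desired accuracy relative to $\Delta$ alone.

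We have not determined whether the logarithm is necessary. Also, these results concern the strength of the relaxations and not the cost of solving them. The description of $R_k$ uses on the order of $S^k2^{kp}$ bound-factor products, and it does not separate by scenario for $k\ge2$. Generating only the products that are needed is a natural subject for further work.

## References

Balas, E., S. Ceria and G. Cornuéjols (1993), A Lift-and-Project Cutting Plane Algorithm for Mixed 0-1 Programs. *Mathematical Programming* **58**, 295–324.

Blum, A. and A. Kalai (1999), Universal Portfolios With and Without Transaction Costs. *Machine Learning* **35**, 193–205.

Bubeck, S., Y.T. Lee and R. Eldan (2017), Kernel-Based Methods for Bandit Convex Optimization. *Proceedings of STOC 2017*, 72–85.

Calafiore, G. and M.C. Campi (2005), Uncertain Convex Programs: Randomized Solutions and Confidence Levels. *Mathematical Programming* **102**, 25–46.

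Carøe, C.C. and R. Schultz (1999), Dual Decomposition in Stochastic Integer Programming. *Operations Research Letters* **24**, 37–45.

Carøe, C.C. and J. Tind (1997), A Cutting-Plane Approach to Mixed 0-1 Stochastic Integer Programs. *European Journal of Operational Research* **101**, 306–316.

Cifuentes, D., S.S. Dey and J. Xu (2025), Lagrangian Dual for Integer Optimization with Zero Duality Gap that Admits Decomposition. *Proceedings of IPCO 2025*; full version, arXiv:2411.12085.

Clarkson, K.L. (1995), Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *Journal of the ACM* **42**, 488–499.

Damásdi, G., V. Földvári and M. Naszódi (2021), Colorful Helly-Type Theorems for the Volume of Intersections of Convex Bodies. *Journal of Combinatorial Theory, Series A* **178**; arXiv:1909.04997.

Dey, S.S., M. Molinaro and Q. Wang (2018), Analysis of Sparse Cutting Planes for Sparse MILPs with Applications to Stochastic MILPs. *Mathematics of Operations Research* **43**, 304–332.

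Dey, S.S., M. Molinaro and J. Xu (2026), Probabilistic Analysis of Dual Decomposition on Random Two-Stage Stochastic Binary Packing Programs. arXiv:2604.23383.

Gärtner, B. and E. Welzl (2001), A Simple Sampling Lemma: Analysis and Applications in Geometric Optimization. *Discrete and Computational Geometry* **25**, 569–590.

Hazan, E., A. Agarwal and S. Kale (2007), Logarithmic Regret Algorithms for Online Convex Optimization. *Machine Learning* **69**, 169–192.

John, F. (1948), Extremum Problems with Inequalities as Subsidiary Conditions. In *Studies and Essays Presented to R. Courant*, 187–204. New York: Interscience.

Lovász, L. and S. Vempala (2007), The Geometry of Logconcave Functions and Sampling Algorithms. *Random Structures and Algorithms* **30**, 307–358.

Maggioni, F. and G.Ch. Pflug (2016), Bounds and Approximations for Multistage Stochastic Programs. *SIAM Journal on Optimization* **26**, 831–855.

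Maggioni, F. and A. Spinelli (2026), A Survey on Bounding Techniques for Stochastic Optimization Problems. arXiv:2612.50172.

Naszódi, M. (2016), Proof of a Conjecture of Bárány, Katchalski and Pach. *Discrete and Computational Geometry* **55**, 243–248.

Sandıkçı, B., N. Kong and A.J. Schaefer (2013), A Hierarchy of Bounds for Stochastic Mixed-Integer Programs. *Mathematical Programming* **138**, 253–272.

Shapiro, A., D. Dentcheva and A. Ruszczyński (2009), *Lectures on Stochastic Programming: Modeling and Theory*. Philadelphia: SIAM.

Sherali, H.D. and W.P. Adams (1990), A Hierarchy of Relaxations Between the Continuous and Convex Hull Representations for Zero-One Programming Problems. *SIAM Journal on Discrete Mathematics* **3**, 411–430.

Sherali, H.D. and W.P. Adams (1994), A Hierarchy of Relaxations and Convex Hull Characterizations for Mixed-Integer Zero-One Programming Problems. *Discrete Applied Mathematics* **52**, 83–106.

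Sherali, H.D. and B.M.P. Fraticelli (2002), A Modification of Benders' Decomposition Algorithm for Discrete Subproblems: An Approach for Stochastic Programs with Integer Recourse. *Journal of Global Optimization* **22**, 319–342.

Sherali, H.D. and X. Zhu (2006), On Solving Discrete Two-Stage Stochastic Programs Having Mixed-Integer First- and Second-Stage Variables. *Mathematical Programming* **108**, 597–616.

van der Laan, N. and W. Romeijnders (2024), A Converging Benders' Decomposition Algorithm for Two-Stage Mixed-Integer Recourse Models. *Operations Research* **72**, 2190–2214.

Yoshida, Y. and Y. Zhou (2014), Approximation Schemes via Sherali-Adams Hierarchy for Dense Constraint Satisfaction Problems and Assignment Problems. *Proceedings of ITCS 2014*, 423–438.
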